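# Data Selection for Contrastive Learning: Exact Thresholds in a Patch Model, and When a Subset Beats the Full Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning can often discard part of its training data, and sometimes improves when it does. We ask how many examples it needs, and which ones. We study the InfoNCE loss over all normalized, possibly randomized encoders. For every data distribution, we bound the required number of examples through the overlap of *single* augmented views, with no dependence on the architecture or the embedding dimension. We then consider a latent-class model in which an example has $D$ independent, independently augmented patches. As $D\to\infty$, we determine, up to its boundary, the region of pool sizes $e^{ND}$ and weighted subset sizes $e^{RD}$ for which every near-minimizer of the subset loss has vanishing downstream error. An optimal rule uses the model but no labels. Outside the region, even rules that see the labels fail. Selection beats the full data by an exponential factor exactly when the entropy of a patch's augmentation is not a linear function of its augmentation distribution. For two linearly separable classes, we also prove that the supervised support vectors are insufficient for contrastive learning, while our optimal subsets contain none of them.

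## 1. Introduction

Self-supervised models are trained on very large pools of unlabeled examples. This raises a basic question: how small can a subset be, if training on it is to produce a good representation?

Joshi & Mirzasoleiman (2023) posed this question for contrastive learning. They proposed keeping examples whose augmentations resemble those of the rest of their class, while preserving the class centers. In their experiments, 20–40% of several datasets could be dropped, a subset sometimes outperformed the full data, and the useful examples were easy ones for supervised learning. Their guarantee assumes that the encoder trained on the subset separates the class centers. It does not determine how many examples are needed, or whether another criterion could do better.

There are three obstacles to an answer. The loss couples examples through its negatives. It depends on *pairs* of views, whose distribution takes many more examples to approximate than that of single views. Finally, a small contrastive loss need not keep different classes apart.

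In this work, we overcome these obstacles for unconstrained encoders. Two results hold for every distribution on a finite space.

- **One view is enough (Theorem 4.2).** Suppose that each augmentation distribution is at most $\kappa$ times their average. Then $O(\kappa\log(2B)/(\tau\varepsilon)^2)$ random examples preserve the loss of all encoders to expected error $\varepsilon$, with $B$ negatives and temperature $\tau\le1$. For $\tau\le 1/(80\log(B+1))$, no weighted subset does better in the worst case.
- **Examples can be judged one at a time (Theorem 4.3).** Any rule that preserves the loss with an unweighted subset can be imitated by independent decisions on single examples. The pool and the subset grow by a factor that depends only on $B$, $\tau$ and the accuracy, and the error grows by a polynomial in $B$.

Our main result, Theorem 4.4, solves the selection problem to first order in the exponent in a model with $D$ independent patches, for every fixed $B$, $\tau\le1$ and number of classes. A subset of size $e^{RD}$ from a pool of size $e^{ND}$ suffices if every class has a patch distribution $q$ that preserves its center and satisfies
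$$I(q)<R,\qquad I(q)+J(q)<N.$$
Here $I(q)$ is the information that one augmented patch carries about its source, and $J(q)$ measures how rare such examples are in the pool. The same condition with weak inequalities is necessary.

In this model, the theorem makes the selection principle of Joshi & Mirzasoleiman exact and proves it optimal. It also yields versions of their two surprising observations. There are pools on which a near-minimizer of the full-data loss is at chance, although every near-minimizer on a selected subset is almost perfect (Corollary 4.5). For two separable classes, the examples that determine the supervised maximum-margin classifier cannot support contrastive learning (Corollary 4.6).

## 2. Related Work

**Generalization in Contrastive Learning.** Most sample bounds for contrastive losses (Oord et al., 2018; Chen et al., 2020) depend on the complexity of the encoder class (Arora et al., 2019; HaoChen et al., 2021; Lei et al., 2023; Li et al., 2026). Bounds for arbitrary embeddings grow with the number of embedded points (Alon et al., 2024; Arvanitakis et al., 2026). Saunshi et al. (2022) showed that guarantees which ignore the encoder class can be vacuous when augmentations do not overlap. Our thresholds quantify the overlap that is needed.

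The closest result to Theorem 4.2 is that of Zhai et al. (2024), who replace model complexity by a $\chi^2$ measure of the augmentation. They analyze the top eigenspace of an operator, and their bound depends on its dimension and eigenvalues. We treat InfoNCE uniformly over all dimensions, and prove lower bounds against all subsets.

**Data Selection.** Supervised pruning usually keeps difficult examples (Toneva et al., 2019), and can improve scaling laws (Sorscher et al., 2022). Following Joshi & Mirzasoleiman (2023), Zhang et al. (2026) studied why difficult examples hurt contrastive learning. They compare upper bounds on the error with and without these examples, in a graph with three similarity levels. Our separation compares an upper bound for the subset with a lower bound for the full data.

**Channel Resolvability.** Approximating a channel's output distribution with few inputs is a classical problem (Wyner, 1975; Han & Verdú, 1993). The rate $\min I(q)$ for matching a distribution of single views comes from that theory, and our overlap is one minus the $E_\gamma$ divergence used by Liu et al. (2017). Applied directly to positive pairs, that theory charges for the information in *two* views. We show that contrastive learning pays for one, account for the finite pool, and connect the rates to downstream error.

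## 3. Problem Formulation

Examples $z$ follow a distribution $P$ on a finite set. Example $z$ has an augmentation distribution $A_z$ on a finite set of views. For a distribution $Q$ on examples, write $\mu_Q=\mathbb E_{z\sim Q}A_z$, and let $\mu=\mu_P$.

An *encoder* $f$ maps views to unit vectors of any finite dimension. It may use a fresh random seed at each evaluation, as with dropout. Equivalently, encoders are deterministic and each view carries an independent continuous tag. Fix $B\ge1$ and $\tau\in(0,1]$, and let $h(t)=\log(1+\sum_{j=1}^Be^{t_j/\tau})$. The InfoNCE loss is
$$\mathcal L_Q(f)=\mathbb E\,h(t),\qquad t_j=\langle f(x),f(y_j)\rangle-\langle f(x),f(x^+)\rangle. \tag{1}$$
Here $z\sim Q$, the views $x,x^+$ are independent draws from $A_z$, and the negatives $y_j$ are independent draws from $\mu_Q$. Joshi & Mirzasoleiman analyze $B=\tau=1$.

A *selection rule* receives a pool of $n$ independent examples. It returns a subset $S$ with nonnegative weights summing to one, which we regard as a distribution $Q_S$. We write $\mu_S$ for $\mu_{Q_S}$. Rules may be randomized and may know $P$. In our lower bounds they may also see the labels.

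We consider two goals. The first is to preserve the loss, as measured by
$$\Delta(Q)=\sup_f|\mathcal L_Q(f)-\mathcal L_P(f)|.$$
A minimizer of $\mathcal L_Q$ over any encoder class, with any regularizer, is then $2\Delta(Q)$-optimal for the population.

The second goal is a small downstream error. Suppose that there are $K$ latent classes, and let $c_k$ be the mean of $f(x)$ over views of class $k$. Let $\xi(f)$ be the population error of the classifier $\arg\min_k\|f(x)-c_k\|$ on a random view. We allow the optimizer a tolerance $\eta>0$ and define
$$\xi_\eta(Q)=\sup\{\xi(f):\ \mathcal L_Q(f)\le\inf\mathcal L_Q+\eta\}.$$

Throughout, $C$ and $c$ denote positive absolute constants, and TV is total variation distance.

## 4. The Smallest Subsets for Contrastive Learning

We first bound the error of random subsets, and then compare arbitrary rules with independent sampling. Finally, we derive the exact thresholds and their consequences.

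### 4.1 Preserving the Loss with Single Views

Let $\mathcal L_{Q,\nu}$ be the loss (1) with negatives drawn from $\nu$. It is linear in $Q$. The integrand ranges over an interval of length at most $4/\tau$, and changing the negatives moves it by at most $2/\tau$. Hence
$$|\mathcal L_{Q,\nu}(f)-\mathcal L_{Q,\nu'}(f)|\le \tfrac{2B}{\tau}\mathrm{TV}(\nu,\nu'). \tag{2}$$
Define
$$\|Q-Q'\|_+=\sup_{f,\nu}|\mathcal L_{Q,\nu}(f)-\mathcal L_{Q',\nu}(f)|,\qquad d(Q,Q')=\|Q-Q'\|_++\tfrac{2B}{\tau}\mathrm{TV}(\mu_Q,\mu_{Q'}).$$
Then $d$ is a seminorm of $Q-Q'$, and it bounds $\sup_f|\mathcal L_Q(f)-\mathcal L_{Q'}(f)|$.

**Definition 4.1 (Augmentation overlap).** The overlap of $z$ with a view distribution $\nu$ at scale $\kappa$ is
$$s_\kappa(z;\nu)=\sum_x\min\{A_z(x),\kappa\nu(x)\}\in[0,1].$$

Intuitively, the overlap is close to one when $z$ can carry weight $1/\kappa$ without over-representing its own views.

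**Theorem 4.2.** *Let $\kappa,m$ be positive integers, and let $\hat Q$ be the empirical distribution of $m$ independent draws from $Q$.*

*(a) For all $Q$ and $\nu$,*
$$\mathbb E\,d(\hat Q,Q)\le\frac{CB}{\tau}\Big(\sqrt{\kappa/m}+\mathbb E_{z\sim Q}[1-s_\kappa(z;\nu)]\Big).$$

*(b) If $A_z\le\kappa\mu$ for all $z$, then $\mathbb E\Delta(\hat P)\le (C/\tau)\sqrt{\kappa\log(2B)/m}$.*

*(c) Let $\kappa\ge2$ and $\tau\le1/(80\log(B+1))$. There is a population with $A_z\le\kappa\mu$ on which every $Q$ supported on at most $m$ examples has*
$$\Delta(Q)\ge(c/\tau)\min\big\{1,\sqrt{\kappa\log(2B)/m}\big\}.$$

The proof is in Appendix A. Its main idea is to couple the augmentations so that most examples draw their views from one shared list of $O(\kappa)$ views. An arbitrary encoder has little freedom on such a short list.

### 4.2 Judging Examples One at a Time

Selecting $m$ of $n$ examples can raise the frequency of an example by a factor of at most $n/m$. This suggests the following program, for $m\le n$:
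$$\varepsilon(n,m)=\min_{Q\le(n/m)P}\Big\{\Delta(Q)+\tfrac1\tau\,\mathbb E_{z\sim Q}[1-s_m(z;\mu)]\Big\}. \tag{3}$$

**Theorem 4.3.** *The following hold for every population and augmentation.*

*(a) Every rule that selects $m$ of $n$ examples with equal weights has $\mathbb E\Delta(Q_S)\ge c\,\varepsilon(n,m)/B^3$.*

*(b) Let $Q$ attain (3), and let $t$ be a positive integer. From a pool of $2tn$ examples, accept each $z$ independently with probability $mQ(z)/(nP(z))$. Keep the first $tm$ accepted examples with equal weights, or any $tm$ examples if too few are accepted. Then*
$$\mathbb E\Delta(Q_S)\le CB\big(\varepsilon(n,m)+1/(\tau\sqrt t)\big).$$

The proof is in Appendix B.

### 4.3 Finding the Exact Thresholds

**The patch model.** An example is a string $z\in\mathcal U^D$ and a view is a string $x\in\mathcal V^D$, over fixed finite alphabets. There are $K\ge2$ classes with priors $\pi_k>0$. In class $k$, the patches are independent with a distribution $p_k$ of full support. Augmentation replaces each patch $u$ independently by a draw from a distribution $a_u$ on $\mathcal V$.

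For a distribution $q$ on $\mathcal U$, write $qa=\sum_uq(u)a_u$. We call $\nu_k=p_ka$ the *center* of class $k$ in view space. We assume that the centers are distinct, that any two of the $a_u$ have intersecting supports, and that these supports cover $\mathcal V$. Random masking and full-support noise satisfy the support conditions.

Let $H$ denote entropy, and define
$$I(q)=H(qa)-\sum_uq(u)H(a_u),\qquad J(q)=\min_l\mathrm{KL}(q\|p_l),\qquad F(q)=\sum_uq(u)\,a_u\otimes a_u.$$
Thus $F(q)$ is the distribution of two augmentations of one patch. The patch distributions that preserve the center of class $k$, or its positive pairs, form the sets
$$\mathcal C_k=\{q:qa=\nu_k\},\qquad \mathcal P_k=\{q:F(q)=F(p_k)\}\subseteq\mathcal C_k.$$

Fix the model, $B$, $\tau$ and rates $N,R>0$. The pool has $n=\lceil e^{ND}\rceil$ examples, of which a rule may keep at most $e^{RD}$. As $D\to\infty$, we say that the rule

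- *solves the task* if $\lim_{\eta\downarrow0}\limsup_D\mathbb E\,\xi_\eta(Q_S)=0$;
- *preserves the loss* if $\mathbb E\Delta(Q_S)\to0$.

We write $q_z$ for the histogram of the patches of $z$, and $q^D$ for the $D$-fold product of $q$.

> **Algorithm 1: Selecting examples with large overlap**
>
> **Input:** an unlabeled pool, the model, full-support targets $q_k$, class weights $\omega_k$, and a slack $\delta>0$.
>
> Split the pool into $K$ parts of size $\lfloor n/K\rfloor$. For each $k$:
> 1. Let $T_k=\{z:\|q_z-q_k\|_1\le D^{-1/3}\}$ and $M_k=\max_{z\in T_k}q_k^D(z)/P(z)$.
> 2. In part $k$, accept each $z\in T_k$ independently with probability $q_k^D(z)/(M_kP(z))$.
> 3. Keep the first $m_k=\lceil e^{D(I(q_k)+2\delta)}\rceil$ accepted examples, each with weight $\omega_k/m_k$.
>
> If some part has too few accepted examples, return one arbitrary example.

**Theorem 4.4 (Main theorem).** *Consider the patch model, with any fixed $B\ge1$ and $\tau\in(0,1]$.*

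*(a) Suppose that every class $k$ has some $q\in\mathcal C_k$ with*
$$I(q)<R\quad\text{and}\quad I(q)+J(q)<N. \tag{4}$$
*Then Algorithm 1, with suitable inputs, solves the task.*

*(b) Suppose that some class $k$ has no $q\in\mathcal C_k$ with*
$$I(q)\le R\quad\text{and}\quad I(q)+J(q)\le N. \tag{5}$$
*Then every rule has $\liminf_D\mathbb E\,\xi_\eta(Q_S)\ge\min_l\pi_l$ for every $\eta>0$.*

*(c) If every class $k$ has some $q\in\mathcal P_k$ satisfying (4), then Algorithm 1, with suitable inputs, preserves the loss. If some class $k$ has no $q\in\mathcal P_k$ satisfying (5), then no rule does.*

The proof is in Appendices C and D. Part (a) makes no assumption on the learned class centers. A fixed-point argument supplies class weights under which they must separate.

**Remark.** On $\mathcal C_k$ we have $I(q)=\sum_uq(u)\mathrm{KL}(a_u\|\nu_k)$. With an ample pool, the smallest subsets therefore minimize the divergence between their augmentations and those of the class, subject to preserving the class center. This is the principle of Joshi & Mirzasoleiman, with KL divergence in place of their Euclidean distance.

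**Remark.** In part (c), the constraint involves two views but the cost involves only one. If masking reveals each patch with probability $\rho$, the exponent for class $k$ is $\rho H(p_k)$. The information in two views is $(2\rho-\rho^2)H(p_k)$, which for small $\rho$ would nearly square the subset size.

### 4.4 Comparing with the Full Data and with Supervised Learning

Define
$$N_{\rm full}=\max_kI(p_k),\qquad N_{\rm sel}=\max_k\min_{q\in\mathcal C_k}\big(I(q)+J(q)\big).$$
Say that the augmentation has *linear entropy* if some function $g$ satisfies $H(a_u)=\sum_va_u(v)g(v)$ for all $u$.

**Corollary 4.5 (When a subset beats the full data).** *In the patch model:*

*(a) The whole pool, with equal weights, preserves the loss if $N>N_{\rm full}$. If $N<N_{\rm full}$, it has $\liminf_D\mathbb E\,\xi_\eta\ge\min_l\pi_l$ for every $\eta>0$.*

*(b) If the entropy is not linear, then $N_{\rm sel}<N_{\rm full}$. For every $N$ strictly between them, a subset of that same pool solves the task.*

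*(c) If the entropy is linear, no rule solves the task or preserves the loss with $R<N_{\rm full}$, however large $N$ is.*

For two balanced classes, (a) and (b) contrast chance-level error with vanishing error. Which of (b) and (c) applies depends only on the augmentation. Masking and additive noise on a finite group have constant entropy, so (c) applies. Randomly rounding a gray level $u\in(0,1)$ to a Bernoulli$(u)$ bit falls under (b) as soon as there are three levels, because binary entropy is strictly concave.

Next, describe an example by its mean view histogram $\phi(z)=q_za$. Call $z$ *$\delta$-atypical* if $\|\phi(z)-\nu_k\|_1\ge\delta$ for all $k$.

**Corollary 4.6 (The two kinds of learning use different examples).** *Consider the patch model with $K=2$. There is $\delta>0$ such that:*

*(a) Except with probability $o(1)$, whenever the labeled pool is linearly separable in $\phi$, every support vector of the maximum-margin classifier is $\delta$-atypical.*

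*(b) Any rule that keeps only $\delta$-atypical examples, however many, has $\liminf_D\mathbb E\,\xi_\eta\ge\min_l\pi_l$ for every $\eta>0$.*

*(c) With probability $1-o(1)$, the subsets of Theorem 4.4(a) contain no $\delta$-atypical example. On a separable pool, deleting them then leaves the maximum-margin classifier unchanged.*

Both corollaries are proved in Appendix E.

## 5. Conclusion

For unconstrained encoders, the amount of data that contrastive learning needs is governed by the overlap of single views. In the patch model, we found the exact trade-off between the exponents of the pool and the subset, and characterized when selection lowers them.

These results concern worst-case near-minimizers of the loss. A restricted architecture or a particular optimizer may need far fewer examples. Our selection rules assume that the distribution is known, and we do not decide the boundary of the region in Theorem 4.4.

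## A. Proof for Theorem 4.2

**Lemma A.1 (Shared views).** *If $A_z\le\kappa\nu$ for all $z$, then $\mathbb E\|\hat Q-Q\|_+\le(C/\tau)\sqrt{\kappa/m}$.*

The proof combines correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007) with the max-norm argument of Srebro & Shraibman (2005).

*Proof.* Condition on the negatives and on all seeds. Put
$$\vartheta(x)=\tau\log\Big(\frac1B\sum_je^{\langle f(x),f(y_j)\rangle/\tau}\Big)\in[-1,1],\qquad \psi(t)=\log\frac{1+Be^{t/\tau}}{1+B}.$$
The integrand of (1) equals $\log(1+B)+\psi(\langle\alpha(x),\beta(x^+)\rangle)$, where $\alpha(x)=(\vartheta(x),-f(x))$ and $\beta(x^+)=(1,f(x^+))$. The function $\psi$ is $1/\tau$-Lipschitz and vanishes at zero.

Let $z_1,\dots,z_m$ be the sample, and let $\epsilon_i$ be independent random signs. Symmetrization gives
$$\mathbb E\|\hat Q-Q\|_+\le\frac2m\,\mathbb E\sup_{\alpha,\beta}\Big|\sum_i\epsilon_i\,\mathbb E_{x,x^+\sim A_{z_i}}\psi(\langle\alpha(x),\beta(x^+)\rangle)\Big|, \tag{6}$$
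where $\alpha,\beta$ range over all vector-valued maps of norm at most $\sqrt2$.

Fix the sample, and draw $X_1,X_2,\dots$ independently from $\nu$. Example $i$ accepts $X_t$ with probability $A_{z_i}(X_t)/(\kappa\nu(X_t))$. Let $T_i$ be the first index that it accepts. Then $X_{T_i}\sim A_{z_i}$, and $T_i$ is geometric with mean $\kappa$. Let $(X'_t),(T'_i)$ be an independent copy of this construction. The pair $(X_{T_i},X'_{T'_i})$ has distribution $A_{z_i}\otimes A_{z_i}$.

By Jensen's inequality, we may move the expectation over this construction outside the supremum in (6). The contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) then removes $\psi$ at a cost of $2/\tau$. So (6) is at most
$$\frac4{\tau m}\,\mathbb E\sup_{\|\alpha_t\|,\|\beta_t\|\le\sqrt2}\Big|\sum_i\epsilon_i\langle\alpha_{T_i},\beta_{T'_i}\rangle\Big|.$$

Let $S_r$ be the set of $i$ with $\lceil\max(T_i,T'_i)/\kappa\rceil=r$. Then $\mathbb E|S_r|\le2me^{-(r-1)}$. By Grothendieck's inequality, the supremum of the sum over $S_r$ is at most four times its maximum over scalars $\alpha_t,\beta_t\in\{\pm1\}$.

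Only $2r\kappa$ of these scalars occur. The maximal inequality for $2^{2r\kappa}$ Rademacher sums bounds the expected maximum by $2\sqrt{r\kappa|S_r|}$. The lemma follows because $\sum_r\sqrt{r\kappa\,\mathbb E|S_r|}\le C\sqrt{\kappa m}$. ∎

**Part (a).** Write $s(z)=s_\kappa(z;\nu)$, and put $A'_z=\min(A_z,\kappa\nu)+(1-s(z))\nu$. This is a distribution with $A'_z\le2\kappa\nu$ and $\mathrm{TV}(A_z,A'_z)\le1-s(z)$. Replacing $A$ by $A'$ changes $\mathbb E\,d(\hat Q,Q)$ by at most $(CB/\tau)\mathbb E_Q[1-s]$.

After this replacement, Lemma A.1 bounds the first term of $d$. For the second, $\mathrm{Var}\,\mu_{\hat Q}(x)\le2\kappa\nu(x)\mu_Q(x)/m$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(\mu_{\hat Q},\mu_Q)\le\sqrt{\kappa/m}$. ∎

**Part (b).** We first sharpen (2). For $\delta\in[0,1]$ and $b=\sum_x((1-\delta)\nu(x)-\nu'(x))_+$, we claim that
$$\mathcal L_{Q,\nu}(f)-\mathcal L_{Q,\nu'}(f)\le(4\delta+2Bb)/\tau. \tag{7}$$

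Draw each negative from $\nu$, and mark it independently with probability $\delta$. Retain an unmarked negative $y$, with its seed, with probability $\min\{1,\nu'(y)/((1-\delta)\nu(y))\}$. The retained measure is dominated by $\nu'$. We can therefore redraw the other negatives so that the result consists of $B$ independent draws from $\nu'$.

With probability at most $Bb$, some unmarked negative is redrawn, and the loss drops by at most $2/\tau$. Otherwise, let $\rho$ be the share of the softmax denominator that belongs to the marked negatives. The loss drops by at most $\min\{2/\tau,-\log(1-\rho)\}\le4\rho/\tau$. Since $\mathbb E\rho\le\delta$, (7) follows.

Take $\delta=\sqrt{6\kappa\log(2B)/m}$. We may assume $\delta\le1$, since $\Delta\le4/\tau$. The ratio $r(x)=\mu_{\hat P}(x)/\mu(x)$ is an average of $m$ independent variables in $[0,\kappa]$ with mean one. With $\{\nu,\nu'\}=\{\mu,\mu_{\hat P}\}$ in either order,
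$$b\le\sum_x\mu(x)|r(x)-1|\,\mathbf 1\{|r(x)-1|>\delta\}.$$
By Cauchy–Schwarz and Chernoff's bound, the right side has expectation at most
$$\sqrt{2\kappa/m}\;e^{-\delta^2m/(6\kappa)}=\sqrt{2\kappa/m}\,/(2B).$$
Now write $\mathcal L_{\hat P}-\mathcal L_P=(\mathcal L_{\hat P}-\mathcal L_{\hat P,\mu})+(\mathcal L_{\hat P,\mu}-\mathcal L_P)$. Apply (7) to the first term and Lemma A.1 to the second. ∎

**Part (c).** Let $\Lambda=27+\log B$. Increasing $m$ if necessary, assume that $\delta=\sqrt{\kappa\Lambda/(9m)}\le1/2$. It suffices to show that $\Delta(Q)\ge c\delta/\tau$.

Let $P$ be uniform on $\{1,\dots,M\}$, where $M$ is a large multiple of $\kappa$. Views are subsets of size $M/\kappa$, and $A_z$ is uniform on the views that contain $z$. Then $\mu$ is uniform and $A_z(x)=\kappa\mu(x)\mathbf 1\{z\in x\}$. Let $S$ be a set of exactly $m$ examples that contains the support of $Q$.

*A rare event that $S$ over-represents.* Klein & Young (2015) show that
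$$\Pr[\mathrm{Bin}(m,p)\ge(1+\delta)mp]\ge e^{-9\delta^2mp}\quad\text{if } p,\delta\in(0,\tfrac12]\text{ and }\delta^2mp\ge3.$$
Under $\mu$, the count $|x\cap S|$ tends to $\mathrm{Bin}(m,1/\kappa)$ as $M\to\infty$. So for large $M$, the event $E=\{|x\cap S|\ge(1+\delta)m/\kappa\}$ has $\mu(E)\ge r_0$, where $r_0=e^{-27}/(2B)$.

Let $g=r_0\mathbf 1_E/\mu(E)$. By symmetry, every $z\in S$ has the same value of
$$\mathbb E_{A_z}g=\frac\kappa m\,\mathbb E_\mu\big[|x\cap S|\,g\big]\ge(1+\delta)r_0.$$
Mixing $g$ with the constant $r_0$, we arrange that $\mathbb E_{A_z}g=(1+\delta)r_0$ for $z\in S$. We still have $\mathbb E_\mu g=r_0$ and $0\le g\le1$.

*An encoder that detects it.* Let $e_0,e_1,\dots$ be orthonormal. With probability $g(x)$, declare $x$ a *hub* and map it to $e_0$. Otherwise map it to $\frac12e_0+\frac{\sqrt3}2e_j$, with $j\ge1$ uniform in a large range. As the range grows, the similarity of two views becomes $1$, $\frac12$ or $\frac14$, according as two, one or none of them are hubs.

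Let $\Phi(r)$ be the resulting loss when all $B+2$ views are hubs independently with probability $r$. Under $Q$, the loss is $\Phi((1+\delta)r_0)$. Under $P$, a positive pair has density $\kappa^2|x\cap x^+|/M$ with respect to $\mu\otimes\mu$. This density has variance at most $\kappa^2/M$, so the loss tends to $\Phi(r_0)$, uniformly in $S$.

Put $\gamma=1/(4\tau)\ge20\log(B+1)$, and let $r\le2r_0$. The derivative $\Phi'(r)$ is the sum, over the $B+2$ views, of the expected effect of turning that view into a hub.

- For a negative, the effect is nonnegative. With probability at least $1/2$ no other view is a hub, and then the effect is at least $\gamma-\log(B+1)$.
- For $x$ or $x^+$, the effect is at least minus the loss before the change. That loss has mean at most $\log(B+1)+2\gamma(B+1)r$.

Hence $\Phi'(r)\ge B\gamma/3$. For large $M$ we obtain $\Delta(Q)\ge B\gamma\delta r_0/4\ge c\delta/\tau$. ∎

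## B. Proof for Theorem 4.3

**Lemma B.1.** *For every $Q$, we have $\mathrm{TV}(\mu_Q,\mu)\le7\tau(B+2)^2\Delta(Q)$. Moreover, for all sets $E,E'$ of views, the probabilities of $\{x\in E,\,x^+\in E'\}$ under $Q$ and $P$ differ by at most $C_{B,\tau}\Delta(Q)$, where $C_{B,\tau}$ depends only on $B$ and $\tau$.*

*Proof.* Let the scalar encoder $f_t$ output $-1$ with probability $t\mathbf 1_E(x)$, and $+1$ otherwise. Then $\mathcal L_Q(f_t)$ is a polynomial of degree at most $B+2$ in $t\in[0,1]$. Its derivative at zero is $c_0\mu_Q(E)$, where
$$c_0=\log\frac{1+Be^{2/\tau}}{1+B}+B\log\frac{B+e^{-2/\tau}}{B+1}\ge\frac2\tau-\log2-1\ge\frac{0.3}\tau.$$
By Markov's polynomial inequality, a polynomial $p$ of degree at most $k$ satisfies $|p'(0)|\le2k^2\max_{[0,1]}|p|$. Applying it to $\mathcal L_Q(f_t)-\mathcal L_P(f_t)$ proves the first claim.

Next, $\mathcal L_Q(f_1)$ is a fixed polynomial in $r=\mu_Q(E)$ and $b=\Pr_Q[x,x^+\in E]$. It is affine in $b$, with slope $\ell_{++}+\ell_{--}-\ell_{+-}-\ell_{-+}$. Here $\ell$ is the expected loss given the signs assigned to $x$ and $x^+$.

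Disagreement between these signs strictly increases the loss. So the slope is negative, and by continuity it is bounded away from zero on $r\in[0,1]$. With the first claim, this settles the case $E=E'$. The general case follows by polarization, since the distribution of $(x,x^+)$ is symmetric. ∎

**Part (a).** The distribution $\bar Q=\mathbb EQ_S$ satisfies $\bar Q\le(n/m)P$. For each realization of $S$,
$$\sum_{z\in S}(A_z-m\mu)_+\le m(\mu_S-\mu)_+.$$
Summing over views gives $\mathbb E_{\bar Q}[1-s_m(z;\mu)]\le\mathbb E\,\mathrm{TV}(\mu_S,\mu)$. By (2), the convexity of TV, and the linearity of $\mathcal L_{Q,\mu}$ in $Q$,
$$\Delta(\bar Q)\le\mathbb E\Delta(Q_S)+\tfrac{4B}\tau\,\mathbb E\,\mathrm{TV}(\mu_S,\mu).$$
Substitute $\bar Q$ in (3) and apply Lemma B.1. ∎

**Part (b).** The number of accepted examples is binomial with mean $2tm$. It is below $tm$ with probability at most $e^{-t/4}$, and this event contributes at most $4e^{-t/4}/\tau$. Given their number, the accepted examples are independent draws from $Q$. Apply Theorem 4.2(a) with $\nu=\mu$, $\kappa=m$ and sample size $tm$. ∎

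## C. Proof for Theorem 4.4: Sufficiency

### C.1 Class Weights that Prevent Collapse

Reducing the contrastive loss to a convex function of the class centers is a standard step (Arora et al., 2019; Awasthi et al., 2022). The minimizer can merge different classes (Fang et al., 2021; Nguyen et al., 2026). We show that suitable class weights always prevent this.

Fix $\lambda_1,\dots,\lambda_K\in(0,1)$. Let $\mathbb G$ be the compact convex set of Gram matrices of $K$ vectors of norm at most one. For $G\in\mathbb G$ and a distribution $\omega$ on classes, define
$$\sigma_k=\lambda_k+(1-\lambda_k)G_{kk},\qquad \Psi_\omega(G)=\mathbb E\,h\big((G_{l_0l_j}-\sigma_{l_0})_{j=1}^B\big),$$
where $l_0,\dots,l_B$ are independent draws from $\omega$.

The Hessian of $h$ is positive definite. The affine map $G\mapsto(G_{kl}-\sigma_k)_{k,l}$ is injective, because $\lambda_k>0$. So when $\omega$ has positive entries, $\Psi_\omega$ has a unique minimizer $G(\omega)$, and this minimizer is continuous in $\omega$.

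**Lemma C.1.** *For some $\omega$ with positive entries, $G(\omega)$ is the Gram matrix of pairwise distinct vectors.*

*Proof.* Write $\partial_jh>0$ for the partial derivatives at the argument appearing in $\Psi_\omega(G)$. Define
$$\Gamma_k=\mathbb E\sum_{j=1}^B\partial_jh\cdot G_{l_0l_j}\big(\mathbf 1\{l_0=k\}+\mathbf 1\{l_j=k\}\big),\qquad g_k(\omega,G)=\max\{\omega_k(1-G_{kk}),\Gamma_k\}.$$
These functions are continuous, and $g_k\le(B+1)\omega_k/\tau$.

*Step 1: for every $\omega$ in the closed simplex and every $G\in\mathbb G$, some $g_k$ is positive.* Otherwise $G_{kk}=\sigma_k=1$ whenever $\omega_k>0$. The function $\varphi(s)=\mathbb E\,h((sG_{l_0l_j}-1)_j)$ is then strictly convex. Its derivative at zero is a positive multiple of $\omega^\top G\omega\ge0$. Thus $\sum_k\Gamma_k=2\varphi'(1)>0$, a contradiction. By compactness, there is $\epsilon_0>0$ such that $\max_kg_k\ge\epsilon_0$ everywhere.

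*Step 2: for some $\omega$, every $g_k(\omega,G(\omega))$ is positive.* We use the lemma of Knaster, Kuratowski & Mazurkiewicz (1929). It states that closed subsets $C_1,\dots,C_K$ of a simplex with $K$ vertices have a common point if, for every set $T$ of vertices, the face spanned by $T$ lies in $\bigcup_{k\in T}C_k$.

Choose $0<\epsilon<\min\{1/K,\tau\epsilon_0/(B+1)\}$. In the simplex $\{\omega:\omega_k\ge\epsilon\text{ for all }k\}$, let $C_k=\{\omega:g_k(\omega,G(\omega))\ge\epsilon_0\}$. These closed sets cover the simplex by Step 1. A point with $\omega_k=\epsilon$ is not in $C_k$. So the condition on faces holds, and there is a common point $\omega$.

*Step 3: this $\omega$ works.* Let $c_1,\dots,c_K$ have Gram matrix $G(\omega)$, and suppose that two of them coincide, say $c_1=c_2$. Put $b_1=1/\omega_1$, $b_2=-1/\omega_2$, and $b_k=0$ otherwise. The derivative $\partial_jh$ is the same for $l_j=1$ and $l_j=2$, so
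$$\mathbb E\sum_j\partial_jh\cdot b_{l_0}b_{l_j}=0. \tag{8}$$
Let $e$ be a unit vector orthogonal to all the $c_k$.

If $\|c_1\|<1$, replace each $c_k$ by $c_k+\sqrt s\,b_ke$, for small $s\ge0$. By (8), the derivative of $\Psi_\omega$ at $s=0$ is $-\mathbb E\sum_j\partial_jh\cdot(1-\lambda_{l_0})b_{l_0}^2<0$.

If $\|c_1\|=1$, then $\Gamma_1,\Gamma_2>0$ by Step 2. Replace each $c_k$ by $\sqrt{1-sb_k^2}\,c_k+\sqrt s\,b_ke$. The norms do not change, and $G_{kl}$ has derivative $b_kb_l-\frac12(b_k^2+b_l^2)G_{kl}$. By (8), the derivative of $\Psi_\omega$ is $-\frac12(b_1^2\Gamma_1+b_2^2\Gamma_2)<0$.

Both cases contradict minimality. ∎

### C.2 Near-Minimizers Classify Correctly

**Lemma C.2.** *Let $q_k\in\mathcal C_k$ have full support. There are positive class weights $\omega$ such that $Q^*=\sum_k\omega_kq_k^D$ satisfies $\lim_{\eta\downarrow0}\limsup_D\xi_\eta(Q^*)=0$.*

*Proof.* Consider the positive semidefinite operator on $L^2(\nu_k)$ with quadratic form $g\mapsto\sum_uq_k(u)(\mathbb E_{a_u}g)^2$. This form is at most $\mathbb E_{\nu_k}g^2$. Equality requires $g$ to be constant on the support of each $a_u$, and hence constant. So the second eigenvalue $\lambda_k$ is below one. It is positive because the $a_u$ are not all equal, the centers being distinct.

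Choose $\omega$ by Lemma C.1. Note that views of class $k$ have distribution $\nu_k^D$ under both $Q^*$ and $P$.

*A lower bound on the loss.* Let $f$ have class centers $c_k$ with Gram matrix $G$. The $D$-th tensor power of the operator also has second eigenvalue $\lambda_k$. Applying it to the coordinates of $f$, averaged over the seed, gives
$$\mathbb E[\langle f(x),f(x^+)\rangle\mid\text{class }k]\le\|c_k\|^2+\lambda_k(1-\|c_k\|^2)=\sigma_k.$$
Given the classes $l_0$ of $x$ and $l_j$ of $y_j$, the mean of $t_j$ in (1) is therefore at least $G_{l_0l_j}-\sigma_{l_0}$. The function $h$ is increasing in each coordinate, and strongly convex on $[-2,2]^B$. So for some $\gamma>0$ depending only on $B$ and $\tau$,
$$\mathcal L_{Q^*}(f)\ge\Psi_\omega(G)+\gamma\sum_{k,l}\omega_k\omega_lV_{kl},\qquad V_{kl}=\mathrm{Var}(t_1\mid l_0=k,\,l_1=l). \tag{9}$$

*A matching encoder.* Let $c_k^*$ have Gram matrix $G(\omega)$. Let $\chi_k$ be an eigenfunction for $\lambda_k$ with mean zero and variance one. Given $x$, let $\nu_k$ be the center nearest to its histogram, and output the normalization of
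$$\Big(c_k^*,\ \sqrt{(1-\|c_k^*\|^2)/D}\;\big(\chi_k(x_1),\dots,\chi_k(x_D)\big)\Big).$$
If this vector is zero, output any unit vector.

By the law of large numbers, $k$ is the true class with probability $1-o(1)$, and the norm tends to one. The positive similarity tends to $\sigma_{l_0}$, and the negative similarities tend to $G(\omega)_{l_0l_j}$. Hence $\inf\mathcal L_{Q^*}\le\Psi_\omega(G(\omega))+o(1)$.

*Classification.* Take any sequence of encoders whose excess loss tends to zero as $D\to\infty$. By (9), $G\to G(\omega)$ and every $V_{kl}\to0$. In particular, the distances $\|c_k-c_l\|$ stay bounded away from zero.

For $x$ in class $k$, the variable $W=\langle f(x),c_l-c_k\rangle$ equals
$$\mathbb E[t_1\mid f(x),l_0=k,l_1=l]-\mathbb E[t_1\mid f(x),l_0=k,l_1=k].$$
So $\mathrm{Var}\,W\le2V_{kl}+2V_{kk}\to0$. The vector $f(x)$ is at least as close to $c_l$ as to $c_k$ exactly when $W\ge\mathbb EW+\frac12\|c_k-c_l\|^2$. By Chebyshev's inequality, $\xi(f)\to0$. The sequence was arbitrary, so the lemma follows. ∎

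### C.3 Analysis of Algorithm 1

Choose $q_k$ satisfying (4), in $\mathcal C_k$ for part (a) and in $\mathcal P_k$ for part (c). Both sets are convex and contain $p_k$, and $I,J$ are continuous. After mixing in a little of $p_k$, we may assume that $q_k$ has full support.

Choose $\delta>0$ with $I(q_k)+3\delta\le R$ and $I(q_k)+J(q_k)+4\delta\le N$ for all $k$. Take $\omega$ from Lemma C.2 for part (a), and $\omega=\pi$ for part (c). Let $Q^*=\sum_k\omega_kq_k^D$.

For large $D$, the algorithm keeps $\sum_km_k\le e^{RD}$ examples. Since $P\ge\pi_lp_l^D$ for every $l$, we have $M_k\le e^{D(J(q_k)+\delta)}$ for large $D$. Also $q_k^D(T_k)\to1$. The expected number accepted in part $k$ thus exceeds $m_k$ by an exponential factor, and enough examples are accepted with probability $1-o(1)$.

The kept examples are independent draws from $q_k^D$ conditioned on $T_k$. This distribution is within $o(1)$ of $q_k^D$ in total variation. Let $\kappa=\lceil e^{D(I(q_k)+\delta)}\rceil$. For $z\sim q_k^D$ and $x\sim A_z$, the variable $\log(A_z(x)/\nu_k^D(x))$ is a sum of $D$ independent bounded terms, each with mean $I(q_k)$. Therefore
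$$\mathbb E[1-s_\kappa(z;\nu_k^D)]\le\Pr[A_z(x)>\kappa\nu_k^D(x)]\to0.$$

Since $\kappa/m_k\to0$, Theorem 4.2(a) applies to each class. As $d$ is a seminorm, it follows that $\mathbb E\,d(Q_S,Q^*)\to0$.

For part (a), whenever $d(Q_S,Q^*)\le\eta$ we have $\xi_\eta(Q_S)\le\xi_{3\eta}(Q^*)$, and Lemma C.2 finishes the proof. For part (c), $Q^*$ and $P$ induce the same distribution of positive pairs, so $\mathcal L_{Q^*}=\mathcal L_P$. ∎

## D. Proof for Theorem 4.4: Necessity

We use the standard bounds on histograms (Cover & Thomas, 2006, Section 11.1). There are at most $(D+1)^{|\mathcal U|}$ attainable histograms of examples. Under $p^D$, such a histogram $q$ has probability between $(D+1)^{-|\mathcal U|}e^{-D\,\mathrm{KL}(q\|p)}$ and $e^{-D\,\mathrm{KL}(q\|p)}$. A string $x$ with histogram $\hat x$ has probability at most $e^{-DH(\hat x)}$ under any i.i.d. distribution, and hence under $\mu$.

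Call a set $\mathcal W$ of patch distributions *unaffordable* if, for some $\delta>0$, each $q\in\mathcal W$ has $I(q)\ge R+2\delta$ or $I(q)+J(q)\ge N+2\delta$.

**Lemma D.1.** *Let $\mathcal W$ be unaffordable. For every rule there is a random set $E$ of views such that $\mathbb E\mu(E)\to0$, and $A_z(E)\ge1-o(1)$ uniformly over the selected $z$ with $q_z\in\mathcal W$.*

*Proof.* For $z$ with histogram $q$, let
$$E_z=\Big\{x:\ A_z(x)\ge e^{-D(\sum_uq(u)H(a_u)+\delta/2)},\ \ H(\hat x)\ge H(qa)-\delta/2\Big\}.$$
By Chebyshev's inequality and the uniform continuity of $H$, we have $A_z(E_z)\to1$ uniformly in $z$. The first condition bounds $|E_z|$, and the second bounds $\mu(x)$ on $E_z$. Together they give $\mu(E_z)\le e^{-D(I(q)-\delta)}$.

Let $E$ be the union of $E_z$ over the selected $z$ with $q_z\in\mathcal W$. Those with $I(q_z)\ge R+2\delta$ contribute at most $e^{-\delta D}$ to $\mu(E)$, because at most $e^{RD}$ examples are selected.

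For the others, we sum over the whole pool. The expected number of pool examples with histogram $q$ is at most $ne^{-DJ(q)}$. So their expected contribution is at most $n(D+1)^{|\mathcal U|}e^{-D(N+\delta)}\to0$. ∎

Say that a rule *misses class $k$* if there are random sets $\Omega$ of views with $\mathbb E\mu_S(\Omega)\to0$ and $\mathbb E\nu_k^D(\Omega)\to1$.

**Lemma D.2.** *A rule that misses a class has $\liminf_D\mathbb E\,\xi_\eta(Q_S)\ge\min_l\pi_l$ for every $\eta>0$.*

*Proof.* Fix $l\ne k$. By keeping in $\Omega$ only the views whose histogram is near $\nu_k$, we may assume that $\nu_l^D(\Omega)\to0$.

Take $f$ with $\mathcal L_{Q_S}(f)\le\inf\mathcal L_{Q_S}+\eta/2$. Let $f'=f$ outside $\Omega$. On $\Omega$, let $f'$ draw a fresh $y\sim\nu_l^D$ and output $f(y)$. The loss changes by at most $4(B+2)\mu_S(\Omega)/\tau$, which is below $\eta/2$ with probability $1-o(1)$.

The outputs of $f'$ on classes $k$ and $l$ have expected total variation distance $o(1)$. For any classifier, the error probabilities on these two classes therefore sum to at least $1-o(1)$ in expectation. ∎

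**Part (b).** By compactness and the continuity of $I$ and $J$, the set $\mathcal W=\{q:\|qa-\nu_k\|_1\le2r\}$ is unaffordable for some $r>0$. Take $E$ from Lemma D.1, and let
$$\Omega=\{x:\|\hat x-\nu_k\|_1\le r\}\setminus E.$$
Since $\nu_k^D\le\mu/\pi_k$, we have $\mathbb E\nu_k^D(\Omega)\to1$.

Consider a view of a selected example $z$. If $q_z\in\mathcal W$, the view lies in $E$ with probability $1-o(1)$. If $q_z\notin\mathcal W$, it has $\|\hat x-\nu_k\|_1>r$ with probability $1-o(1)$. Both estimates are uniform in $z$. So the rule misses class $k$, and Lemma D.2 applies. ∎

**Necessity in part (c).** Suppose that $\mathbb E\Delta(Q_S)\to0$. Each entry of $F(q_z)$ is an average over positions:
$$F(q_z)(v,v')=\frac1D\sum_{t=1}^Da_{z_t}(v)a_{z_t}(v').$$
A product of $j$ such entries is, up to $O(j^2/D)$, an average over $j$-tuples of distinct positions. Each term of this average is the probability that two views of $z$ show prescribed letters at those positions. That event has the form $\{x\in E,\,x^+\in E'\}$.

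By Lemma B.1, every moment of $F(q_z)$ therefore has the same limit under $\mathbb EQ_S$ as under $P$. These variables are bounded. So under $\mathbb EQ_S$, their distribution converges weakly to the mixture of point masses at the $F(p_l)$ with weights $\pi_l$.

By compactness, $\mathcal W=\{q:\|F(q)-F(p_k)\|_1<r\}$ is unaffordable for some $r>0$. By the weak convergence, the selected examples with $q_z\in\mathcal W$ have expected total weight at least $\pi_k-o(1)$. Lemma D.1 then gives $\mathbb E\,\mathrm{TV}(\mu_S,\mu)\ge\pi_k-o(1)$. This contradicts Lemma B.1. ∎

## E. Proofs for the Corollaries

**Corollary 4.5(a).** Suppose that $N>N_{\rm full}$. Apply Theorem 4.2(a) with $\nu=\mu$ and $\kappa=\lceil e^{D(N+N_{\rm full})/2}\rceil$. Since $\mu\ge\pi_k\nu_k^D$, the expected overlap tends to one as in Appendix C.3.

Now suppose that $N<I(p_k)$ for some $k$. A small neighborhood $\mathcal W$ of $p_k$ is unaffordable, by the condition on $I+J$. All but an expected $o(1)$ fraction of the pool has either $q_z\in\mathcal W$, or $q_z$ close to some $p_l$ with $l\ne k$. For small $r$, the set $\Omega$ from the proof of Theorem 4.4(b) shows that the whole pool misses class $k$. Lemma D.2 applies.

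**(b)** If the entropy is not linear, there is a vector $w$ with $\sum_uw(u)a_u=0$ and $\sum_uw(u)H(a_u)=1$. Its entries sum to zero. For small $s>0$, the distribution $q=p_k+sw$ lies in $\mathcal C_k$, and it has $I(q)=I(p_k)-s$ and $J(q)=O(s^2)$. This holds for every $k$, so $N_{\rm sel}<N_{\rm full}$. Apply Theorem 4.4(a) with $R=N$.

**(c)** If the entropy is linear, then $I$ is constant on each $\mathcal C_k$, where it equals $I(p_k)$. Apply parts (b) and (c) of Theorem 4.4. ∎

**Corollary 4.6(a).** Choose a neighborhood of $p_k$ on which $\mathrm{KL}(q\|p_k)<N/2$. By the lower bound on histogram probabilities and a union bound, with probability $1-o(1)$ class $k$ contributes to the pool every attainable histogram in this neighborhood.

Let $\mathbb A$ be the affine hull of the $a_u$. For large $D$, the convex hull of the features of class $k$ then contains a Euclidean ball in $\mathbb A$ around $\nu_k$, of some fixed radius $\delta>0$.

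The normal of the maximum-margin classifier is parallel to $\mathbb A$. Each of the two balls lies on its own side of the open margin slab, so both centers are at distance at least $\delta$ from the closed slab. All support vectors lie in the closed slab. Since $\|\cdot\|_1\ge\|\cdot\|_2$, they are $\delta$-atypical.

**(b)** The set $\Omega=\{x:\|\hat x-\nu_k\|_1\le\delta/2\}$ shows that the rule misses class $k$. Apply Lemma D.2.

**(c)** Except with probability $o(1)$, each example kept by Algorithm 1 lies in some $T_k$, and so has $\|\phi(z)-\nu_k\|_1\le D^{-1/3}$. For large $D$ it lies outside the closed slab. Deleting such examples does not change the maximum-margin classifier. ∎
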